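# The Coarse Correction Step of a Multilevel Proximal Algorithm: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The multilevel algorithm MISTA minimizes a composite convex function by replacing some proximal gradient steps with corrections computed on a coarse model. The main theorem of Parpas, Luong, Rueckert and Rustem asserts that such a correction contracts the distance to the solution. We show that this theorem is false, so it has no proof as stated. On a strongly convex quadratic in two variables the correction increases the distance for every choice of step sizes, and with an $\ell_1$ term the algorithm can cycle. We then give a short proof of a corrected theorem under the same convexity and coherence assumptions. The error is measured in function values, and one already available vector is added inside the proximal step. For smooth unconstrained problems the algorithm is unchanged. Convergence follows for convex problems, with a linear rate for strongly convex ones.

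**Keywords** Composite convex optimization · Multilevel methods · Gradient mapping · Counterexample

## 1 Introduction

Many large optimization problems come with a cheaper version in fewer variables. Multilevel methods in the tradition of Nash [10] use this coarse version to generate search directions. Parpas, Luong, Rueckert and Rustem [13] carried the idea over to the sum of a smooth and a non-smooth convex function. Their algorithm, MISTA, links the two levels by matching gradient mappings. Their main result [13, Theorem 3] says that, for suitable step sizes, a coarse correction satisfies

$$\|x_{h,k+1}-x_{h,\star}\|^2\le\sigma\|x_{h,k}-x_{h,\star}\|^2,\qquad \sigma<1, \tag{1}$$

where $x_{h,\star}$ is the solution. The linear rate deduced from it is quoted in later work [8].

**We do not prove that theorem, because it is false.** There are two separate obstructions. First, the error may be orthogonal to the coarse space while the gradient is not. Every nonzero move in the coarse space then lengthens the error. This reflects a fact familiar from linear multigrid [5]: coarse correction is a projection that is orthogonal for the energy inner product, and generally not for the Euclidean one. Second, when there is a non-smooth term, the correction step of [13] need not leave the solution fixed.

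We make one change for each obstruction. We measure the error by the gap in function values, and we shift the argument of the proximal operator by a scaled subgradient that the algorithm already has. Every coarse correction then reduces the gap by an explicit factor (Theorem 3). The result allows any coherent convex coarse model, any number of coarse iterations and any coarse step sizes in $(0,1]$. Its proof rests on two short lemmas. Our examples show that neither change suffices alone.

Later analyses treat different algorithms. Parpas [12] uses smooth coarse models and allows a non-convex smooth term. Our counterexamples concern [13], and we make no claim about [12]. Lauga et al. [9] and Aleotti et al. [1] obtain convergence by allowing finitely many corrections. Ang, De Sterck and Vavasis [2] and Guerra and Valkonen [7] use a line search so that the correction does not increase the objective, and follow it with a fine proximal gradient step. The analysis in [7] is the shortest we know, and its rate comes from that fine step. A stated aim of [13] was to do without such a step, and our theorem does so, with no line search either. For smooth problems, sufficient decrease by the correction itself is known: see Wen and Goldfarb [18] and, for strongly convex models with exact coarse solves, Vanmaele, Elshiaty and Petra [17]. Our proof follows the pattern of the smooth argument. The shift is what makes that argument work for composite problems.

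**Outline** Section 2 fixes notation and defines a smooth minorant of the objective. Section 3 describes the algorithm and its repair. Section 4 proves the corrected theorem and the resulting rates. Section 5, which can be read independently of Section 4, states the original theorem precisely and refutes it.

## 2 Composite Convex Optimization and Smooth Minorants

### 2.1 Notation and Problem Description

As in [13], the subscripts $h$ and $H$ mark the fine and the coarse level. We omit them in statements that apply to both. A *composite model* is a function $F=f+g$ on a Euclidean space, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex. Constraints are included in $g$. We write $\mu\in[0,L]$ for a strong convexity modulus of $f$, allowing $\mu=0$.

The fine problem is to minimize $F_h=f_h+g_h$. Its set of minimizers $X_\star$ is assumed nonempty, and its optimal value is $F_\star$. For the iterates $x_{h,k}$ we put

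$$\delta_k=F_h(x_{h,k})-F_\star,\qquad r_k=\operatorname{dist}(x_{h,k},X_\star).$$

The proximal operator is

$$\operatorname{prox}(w)=\arg\min_u\Big\{g(u)+\frac L2\|u-w\|^2\Big\}.$$

In [13] it is written without the factor $L$, which amounts to replacing $g$ by $Lg$. The two conventions coincide in all our counterexamples.

We use the following textbook facts [3, 11]:

- $u=\operatorname{prox}(w)$ if and only if $L(w-u)\in\partial g(u)$.
- The maps $\operatorname{prox}$, $\mathrm{Id}-\operatorname{prox}$ and $\mathrm{Id}-\frac1L\nabla f$ are nonexpansive.
- For all $x$ and $u$,

$$\frac\mu2\|u-x\|^2\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle\le\frac L2\|u-x\|^2. \tag{2}$$

### 2.2 The Gradient Mapping as a Gradient

Define the proximal gradient point, the gradient mapping and the *shift* by

$$T(x)=\operatorname{prox}\big(x-\tfrac1L\nabla f(x)\big),\qquad D(x)=x-T(x),\qquad \xi(x)=D(x)-\tfrac1L\nabla f(x).$$

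The zeros of $D$ are the minimizers of $F$, and $L\xi(x)\in\partial g(T(x))$. Both $T$ and $\xi=(\mathrm{Id}-\operatorname{prox})\circ(\mathrm{Id}-\frac1L\nabla f)$ are compositions of nonexpansive maps, so they are nonexpansive.

Replacing $g$ by its supporting affine function at $T(x)$ gives

$$\psi_x(u)=f(u)+g(T(x))+L\langle\xi(x),u-T(x)\rangle,\qquad E(x)=\psi_x(x).$$

The function $\psi_x$ differs from $f$ by an affine function, so it satisfies (2). Moreover,

$$\psi_x\le F,\qquad \nabla\psi_x(x)=LD(x). \tag{3}$$

In what follows, $E(x)$ and $LD(x)$ play the parts of the value and the gradient of a smooth objective. The quantity $E-\frac L2\|D\|^2$ is the forward–backward envelope of Patrinos and Bemporad [14], though we use none of its theory.

## 3 The Multilevel Algorithm and Its Repair

Everything in this section comes from [13], except the shift in (7).

### 3.1 Information transfer between levels

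The restriction is a nonzero matrix $I_h^H$, and the prolongation is $I_H^h=(I_h^H)^\top$. We fix a number $\omega\ge\|I_H^h\|=\|I_h^H\|$.

### 3.2 Coarse model construction

Write $D_{h,k}=D_h(x_{h,k})$ and $x_{H,0}=I_h^Hx_{h,k}$. The coarse model at $x_{h,k}$ may be any composite model whose gradient mapping satisfies the *coherence condition*

$$D_H(x_{H,0})=I_h^HD_{h,k}. \tag{4}$$

This is also the only link between the models assumed in [13, Section 4]. For example, if $f_H$ is convex with an $L_H$-Lipschitz gradient, then (4) holds for the smooth model

$$F_H(y)=f_H(y)+\langle v_H,y\rangle,\qquad v_H=L_HI_h^HD_{h,k}-\nabla f_H(x_{H,0}). \tag{5}$$

### 3.3 Algorithm Description

Fix $\kappa,\eta>0$. A coarse correction is made when

$$\|I_h^HD_{h,k}\|>\kappa\|D_{h,k}\|\qquad\text{and}\qquad\|x_{h,k}-\tilde x_h\|>\eta\|\tilde x_h\|. \tag{6}$$

Here $\tilde x_h$ is the iterate at which the previous correction started. The second test is omitted until a correction has been made.

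> **Algorithm 1: Shifted MISTA, iteration $k$**
>
> **If** (6) holds (*coarse correction*), build a coarse model satisfying (4). With $m\ge1$ and $s_{H,i}\in(0,1]$, compute
> $$x_{H,i+1}=x_{H,i}-s_{H,i}D_H(x_{H,i}),\qquad i=0,\dots,m-1.$$
> Put $d_{h,k}=I_H^h(x_{H,0}-x_{H,m})$, choose $\tau>0$, and set
> $$x_h^+=\operatorname{prox}_h\big(x_{h,k}-\tau d_{h,k}+\xi_h(x_{h,k})\big). \tag{7}$$
> **Otherwise** (*fine step*), set $x_h^+=T_h(x_{h,k})$.
>
> **In both cases**, choose $s_{h,k}\in(0,1]$ and set $x_{h,k+1}=(1-s_{h,k})x_{h,k}+s_{h,k}x_h^+$.

The original MISTA has, in place of (7),

$$x_h^+=\operatorname{prox}_h(x_{h,k}-\tau d_{h,k}). \tag{8}$$

The shift costs no further gradient or proximal evaluation, because the test (6) already requires $D_{h,k}$ and $\nabla f_h(x_{h,k})$. If $g_h=0$, then $\xi_h=0$ and the two algorithms are identical.

## 4 Global convergence rate analysis

The main result of this section is Theorem 3, which concerns a single coarse correction. Its progress is governed by

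$$\gamma=\kappa^2s_{H,0}^2\,\tau(1-m\omega^2\tau), \tag{9}$$

which is positive exactly when $0<\tau<1/(m\omega^2)$. The choice $\tau=1/(2m\omega^2)$ gives $\gamma=\kappa^2s_{H,0}^2/(4m\omega^2)$. We first state the consequences for the whole sequence, and prove them at the end of the section.

**Assumption 1** *$F_h(x_{h,0})<\infty$, and there are $\underline s,\underline\gamma\in(0,1]$ such that $s_{h,k}\ge\underline s$ at every iteration and $\gamma\ge\underline\gamma$ at every coarse correction.*

**Theorem 1 (Convex problems)** *Under Assumption 1, the gaps $\delta_k$ of Algorithm 1 decrease to zero. If $X_\star$ is bounded, then $\rho=\sup_kr_k$ is finite, the iterates converge to a minimizer, and*

$$\delta_k\le\frac{2L_h\rho^2+\underline\gamma\,\delta_0}{\underline s\,\underline\gamma\,k},\qquad k\ge1.$$

**Theorem 2 (Linear convergence)** *Let Assumption 1 hold. If $\mu_h>0$, then*

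$$\delta_{k+1}\le\Big(1-\underline s\,\underline\gamma\,\frac{\mu_h}{L_h}\Big)\delta_k.$$

*More generally, if $\delta_k\ge\frac\nu2r_k^2$ for some $\nu>0$ and all $k$, then*

$$\delta_{k+1}\le\Big(1-\frac{\underline s\,\underline\gamma\,\nu}{4L_h+\underline\gamma\,\nu}\Big)\delta_k.$$

*In both cases the iterates converge R-linearly to a minimizer.*

The second hypothesis is quadratic growth, the usual substitute for strong convexity in the single-level theory [6].

Our first lemma says that a shifted step along an arbitrary vector obeys the same estimate as a step on a smooth function. For $z=D(x)$, its two parts combine into the basic proximal gradient inequality [4, Lemma 2.3]. The computation for general $z$ is of the kind used for proximal steps with an inexact gradient [16].

**Lemma 1** *For any composite model and all $x,u,z$,*

$$F(u)\ge E(x)+L\langle D(x),u-x\rangle+\frac\mu2\|u-x\|^2, \tag{10}$$

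$$F\big(\operatorname{prox}(x-z+\xi(x))\big)\le E(x)-L\langle D(x),z\rangle+\frac L2\|z\|^2. \tag{11}$$

*In particular, taking $z=D(x)$,*

$$F(T(x))\le E(x)-\frac L2\|D(x)\|^2. \tag{12}$$

*Proof* Inequality (10) follows from (3) and the lower bound in (2) applied to $\psi_x$.

For (11), write $T,D,\xi$ for the values at $x$. Let $w=\operatorname{prox}(x-z+\xi)$ and $a=x-w$, so that $w-T=D-a$. Since $L(a-z+\xi)\in\partial g(w)$, we have $g(w)\le g(T)+L\langle a-z+\xi,w-T\rangle$. Add $f(w)$ and apply the upper bound in (2) to $\psi_x$:

$$\begin{aligned}
F(w)&\le\psi_x(w)+L\langle a-z,D-a\rangle\\
&\le E(x)-L\langle D,a\rangle+\tfrac L2\|a\|^2+L\langle a-z,D-a\rangle\\
&=E(x)-L\langle D,z\rangle+\tfrac L2\|z\|^2-\tfrac L2\|a-z\|^2.\qquad\square
\end{aligned}$$

The second lemma shows that the total displacement of the coarse iteration is aligned with its first gradient mapping. Guerra and Valkonen [7, Corollary 2.5] bound a directional derivative by a sum of the same form, under a different coherence condition.

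**Lemma 2** *For any composite model and any $y_0$, let $y_{i+1}=y_i-s_iD(y_i)$ with $s_i\in(0,1]$. Then, for every $m\ge0$,*

$$\langle D(y_0),y_0-y_m\rangle\ge S_m:=\frac12\sum_{i=0}^{m-1}\|y_{i+1}-y_i\|^2.$$

*Proof* Write $T_i,D_i,\xi_i$ for the values at $y_i$. Since $L\xi_{i+1}\in\partial g(T_{i+1})$, we have $g(T_{i+1})\le g(T_i)+L\langle\xi_{i+1},T_{i+1}-T_i\rangle$. Also $\|\xi_{i+1}-\xi_i\|\le s_i\|D_i\|$ and $y_{i+1}-T_i=(1-s_i)D_i$. Together with (2), these give

$$\begin{aligned}
E(y_{i+1})&\le\psi_{y_i}(y_{i+1})+L\langle\xi_{i+1}-\xi_i,\;y_{i+1}-T_i\rangle\\
&\le E(y_i)+L\big(-s_i+\tfrac12s_i^2+s_i(1-s_i)\big)\|D_i\|^2\\
&=E(y_i)-\tfrac L2\|y_{i+1}-y_i\|^2.
\end{aligned}$$

Hence $E(y_i)\le E(y_0)-LS_i$. By (10) at $y_0$ and (12) at $y_i$,

$$\langle D_0,y_0-T_i\rangle\ge\frac{E(y_0)-F(T_i)}L\ge S_i+\frac12\|D_i\|^2.$$

The lemma is trivial for $m=0$. If it holds for $m=i$, then $y_{i+1}=(1-s_i)y_i+s_iT_i$ gives

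$$\langle D_0,y_0-y_{i+1}\rangle\ge S_i+\frac{s_i}2\|D_i\|^2\ge S_{i+1}.\qquad\square$$

The corrected theorem follows by applying Lemma 2 on the coarse level and Lemma 1 on the fine level.

**Theorem 3 (Contraction of the gap by a coarse correction)** *Suppose that $\delta_k<\infty$ and that Algorithm 1 makes a coarse correction at $x_{h,k}$, with $0<\tau<1/(m\omega^2)$ and $s=s_{h,k}$. Let $\gamma$ be given by (9).*

*(a) Without any strong convexity,*
$$\delta_{k+1}\le\Big(1-\frac{s\gamma\,\delta_k}{2L_hr_k^2+\gamma\,\delta_k}\Big)\delta_k.$$

*(b) If $\mu_h>0$, then*
$$\delta_{k+1}\le\Big(1-s\gamma\frac{\mu_h}{L_h}\Big)\delta_k.$$

*Proof* Drop the indices $h$ and $k$, and put $e=x_{H,0}-x_{H,m}$. The first test in (6) forces $D\ne0$ and $\kappa<\omega$. Hence $r>0$ and $0<\gamma<1$. By coherence and Lemma 2,

$$\langle D,d\rangle=\langle D_H(x_{H,0}),e\rangle\ge\frac12\sum_{i=0}^{m-1}\|x_{H,i+1}-x_{H,i}\|^2.$$

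The first term of the sum is $s_{H,0}^2\|I_h^HD\|^2\ge\kappa^2s_{H,0}^2\|D\|^2$. By Cauchy–Schwarz, the whole sum is at least $\|e\|^2/m\ge\|d\|^2/(m\omega^2)$. Therefore

$$\tau\langle D,d\rangle-\frac{\tau^2}2\|d\|^2\ge\tau(1-m\omega^2\tau)\langle D,d\rangle\ge\frac\gamma2\|D\|^2. \tag{13}$$

Put $\varepsilon=E(x)-F_\star$. Inequality (11) with $z=\tau d$ now gives

$$F(x^+)-F_\star\le\varepsilon-\frac{\gamma L}2\|D\|^2. \tag{14}$$

Thus $\varepsilon\ge0$, and $\varepsilon\le\delta$ by (3). Taking $u$ in (10) to be the minimizer nearest to $x$ yields

$$\varepsilon\le L\|D\|r-\frac\mu2r^2. \tag{15}$$

For (a), inequality (15) gives $\|D\|\ge\varepsilon/(Lr)$. With $c=\gamma/(2Lr^2)$, it follows from (14) that

$$F(x^+)-F_\star\le\varepsilon-c\varepsilon^2\le\frac{\varepsilon}{1+c\varepsilon}\le\frac{\delta}{1+c\delta}.$$

For (b), the right side of (15) is at most $L^2\|D\|^2/(2\mu)$. It follows from (14) that

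$$F(x^+)-F_\star\le(1-\gamma\mu/L)\varepsilon\le(1-\gamma\mu/L)\delta.$$

Both claims now follow from convexity, which gives $\delta_{k+1}\le(1-s)\delta+s(F(x^+)-F_\star)$. $\square$

*Proof of Theorems 1 and 2* If an iterate is optimal, the sequence is constant from then on. It therefore suffices to consider steps from non-optimal points.

By (12), a fine step satisfies (14) with $\gamma=1$. So every step satisfies (14), and hence both bounds of Theorem 3, with $\underline\gamma$ and $\underline s$ in place of $\gamma$ and $s$. We also have

$$\frac{\underline s\,\underline\gamma L_h}2\|D_{h,k}\|^2\le\delta_k-\delta_{k+1},\qquad\|x_{h,k+1}-x_{h,k}\|\le2\|D_{h,k}\|. \tag{16}$$

The first inequality follows from (14) and convexity. The second is clear for a fine step. For a coarse correction, nonexpansiveness of the proximal operator and (13) give $\|x^+-T(x)\|\le\|D-\tau d\|\le\|D\|$, which implies it.

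*Linear rates.* The two estimates in Theorem 2 follow from parts (b) and (a) of Theorem 3, respectively. By (16), the step lengths are then bounded by a geometric sequence, so the iterates converge R-linearly. The limit is optimal because $F_h$ is closed.

*Function values in Theorem 1.* Part (a) and $1/(1-t)\ge1+t$ give, as long as the gaps are positive,

$$\frac1{\delta_{k+1}}\ge\frac1{\delta_k}+\frac{\underline s\,\underline\gamma}{2L_hr_k^2+\underline\gamma\,\delta_0}. \tag{17}$$

By (16), the step lengths are square summable, so $r_k^2=O(k)$ by Cauchy–Schwarz. The increments in (17) therefore have a divergent sum, and $\delta_k\to0$.

Now let $X_\star$ be bounded. A closed convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [15, Corollary 8.7.1]. Thus the iterates are bounded, their cluster points are optimal, and $r_k\to0$. Summing (17) gives the stated rate.

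*Iterates in Theorem 1.* A fine step does not increase the distance to any minimizer, because $T_h$ is nonexpansive and fixes $X_\star$. If there are finitely many corrections, the sequence therefore converges to any one of its cluster points.

Otherwise, let $j<j'$ be the indices of consecutive corrections, and let $u$ be the minimizer nearest to $x_{h,j}$. Nonexpansiveness gives $\|D_{h,j}\|\le2r_j$, so $\|x_{h,j+1}-u\|\le5r_j$ by (16). Hence $\|x_{h,k}-x_{h,j}\|\le6r_j$ for $j\le k\le j'$. The second test in (6), applied at $j'$, gives $\eta\|x_{h,j}\|<6r_j$. So $\|x_{h,k}\|\le6(1+1/\eta)r_j$ throughout this range. The whole sequence then converges to $0$, which is consequently a minimizer. $\square$

**Remark.** When $g_h=0$, Theorems 1–3 apply to the algorithm of [13] without modification. In all cases they are worst-case guarantees for an arbitrary coherent coarse model. They do not assert that a correction is faster than a fine step.

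## 5 Counterexamples

### 5.1 The original statement

Let $\omega_1$ and $\omega_2$ bound the norms of the restriction and the prolongation, and put

$$\Delta(\tau)=\frac89m\omega_1^2s_{H,0}^2\big(4m\omega_2^2\tau^2-2\tau(1+2m)\big).$$

For the update (8) with $s=s_{h,k}$, Theorem 3 of [13] makes two assertions.

(a) The inequality $\|x_{h,k+1}-x_{h,\star}\|^2\le\sigma\|x_{h,k}-x_{h,\star}\|^2$ holds with $\sigma=2+\Delta(\tau)s^2$.

(b) If $\omega_1\ge1\ge\omega_2$, or if $m$ is large enough, then there are step sizes with $\Delta(\tau)<-1$ and
$$\frac1{\sqrt{-\Delta(\tau)}}\le s\le\min\Big\{\frac2{\sqrt{-\Delta(\tau)}},1\Big\},$$
for which $\sigma<1$. Together with (a), this is the contraction (1).

### 5.2 The coarse model

In all the examples the fine variable is $(u,v)\in\mathbb R^2$ and $I_h^H=(0\;\;1)$. This is the coordinate wise restriction of [13], and $\omega=\omega_1=\omega_2=1$. We use the model (5) with $f_H(y)=f_h(0,y)$. This function will be a quadratic, and $L_H$ is its second derivative.

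Take $s_{H,i}=1$. The first coarse iteration then solves the coarse problem exactly, and by (4),

$$d_{h,k}=(0,\;I_h^HD_{h,k})\qquad\text{for every }m\ge1. \tag{18}$$

The parameter $\kappa\in(0,1)$ is arbitrary unless stated otherwise.

### 5.3 Behaviour of the two algorithms

**Example 1 (The distance increases for all step sizes).** Let $g_h=0$ and

$$f_h(u,v)=\tfrac12(tu+v)^2+\tfrac12t^2u^2,$$

where $t>0$ is small enough that $(1+4t^2)^{-1/2}>\kappa$. Both levels are strongly convex, and $x_{h,\star}=0$. At $x_{h,0}=(1,0)$ we have $D_{h,0}=(2t^2,t)/L_h$, so a correction is made. By (18), $x_{h,1}=(1,-s\tau t/L_h)$, and

$$\|x_{h,1}-x_{h,\star}\|^2=1+(s\tau t/L_h)^2>1=\|x_{h,0}-x_{h,\star}\|^2.$$

Thus (1) fails for every $m\ge1$, $\tau>0$ and $s\in(0,1]$.

In particular, take $\tau=\frac12$ and $s^2=27/(16m(m+1))$. Then $\Delta(\tau)=-\frac89m(m+1)$, the conditions in (b) hold, and (a) predicts $\sigma=\frac12$. So both (a) and the contraction deduced in (b) are false. Since the shift vanishes here, it cannot restore (1) either.

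**Example 2 (The original algorithm cycles).** Let

$$f_h(u,v)=\tfrac12u^2+\tfrac14(v-3)^2,\qquad g_h(u,v)=|u|+|v|.$$

Then $L_h=1$, $x_{h,\star}=(0,1)$, and $\operatorname{prox}_h$ is soft thresholding at level $1$. At $x=(0,v)$ with $0\le v<1$,

$$T_h(x)=\big(0,\tfrac{v+1}2\big),\qquad d=D_h(x)=\big(0,\tfrac{v-1}2\big),$$

so the first test in (6) holds. For $0<\tau\le2$ the second coordinate of $x-\tau d$ lies in $[0,1]$, and (8) returns $x_h^+=(0,0)$.

Take $m=1$, $\tau=\frac12$, $s_{h,k}=1$ and $\eta\in(0,1)$. These values satisfy (b), with $\Delta(\tau)=-\frac{16}9$ and $\sigma=\frac29$. They also satisfy Assumption 1. Starting from $(0,\frac12)$, the original algorithm produces

$$(0,\tfrac12)\xrightarrow{\ \text{coarse}\ }(0,0)\xrightarrow{\ \text{coarse}\ }(0,0)\xrightarrow{\ \text{fine}\ }(0,\tfrac12)\xrightarrow{\ \text{coarse}\ }\cdots$$

Indeed, at the second, third and fourth steps the second test in (6) reads $\frac12>\frac\eta2$, $0>0$ and $\frac12>0$. The cycle repeats forever, although the problem is strongly convex.

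Replacing $v$ by $v+\frac14$ in $f_h$ and $g_h$ moves the cycle to the points $(0,\pm\frac14)$. It then persists for every $\eta\in(0,2)$, including the value $\eta=1$ used in the experiments of [13].

In the untranslated example the shift is $(0,1)$. It cancels the thresholding, and (7) returns $(0,v+\tau(1-v)/2)$, a step towards the solution.

**Example 3 (Convexity alone gives no linear rate).** An R-linear rate for merely convex $f_h$ is also claimed in [13]. Let $g_h=0$ and $f_h(u,v)=\phi(u)+\frac12v^2$, where $\phi(0)=\phi'(0)=0$ and $\phi''(u)=\min\{u^2,1\}$. Then $L_h=1$, and the unique minimizer is $0$.

From $(1,0)$, neither algorithm ever makes a correction, and $u_{k+1}=u_k(1-s_{h,k}u_k^2/3)>0$. If $u_k\to0$, then $u_{k+1}/u_k\to1$, so the convergence is not R-linear.

**Example 4 (The order of the corrected rate).** Let $g_h=0$ and $\kappa<\theta\le1/\sqrt2$. Let $f_h(x)=\frac12x^\top Qx$, where $Q$ has eigenvalues $0<\mu\le L$ and $x=(\sqrt{1-\theta^2},\theta)$ is an eigenvector for $\mu$. A correction is made from the starting point $x$, where the gap is $\mu/2$.

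Even exact minimization over the second coordinate reduces the gap only by the fraction

$$\frac{\mu\theta^2}{\mu\theta^2+L(1-\theta^2)}\le\frac{2\theta^2\mu}L.$$

With $m=1$, $\tau=\frac12$ and $s=1$, Theorem 3(b) guarantees the fraction $\kappa^2\mu/(4L)$. Letting $\theta\downarrow\kappa$ shows that, for $\kappa<1/\sqrt2$, this guarantee is within a factor of $8$ of the best possible.

**Remark.** The argument in [13] breaks at three points.

1. Its Lemma 6 treats $I_h^Hx_{h,\star}$ as a zero of the coarse gradient mapping. That is true for the model built at $x_{h,\star}$, but the model in use is built at $x_{h,k}$ and has a different linear term. In Example 1 the lemma would require $0\ge\widehat m\|d_{h,0}\|^2$ with $\widehat m>0$.
2. The proof of its Theorem 3 uses $\operatorname{prox}_h(x_{h,\star})=x_{h,\star}$. This holds only if $x_{h,\star}$ minimizes $g_h$, and it fails in Example 2.
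3. The same proof substitutes an upper bound for $\|d_{h,k}\|^2$ in a term whose coefficient is negative whenever $\Delta(\tau)<0$.

## 6 Conclusions

The coarse correction of MISTA need not contract the distance to the solution, and the original algorithm need not converge on a strongly convex composite problem. The central idea of [13], matching gradient mappings across levels, is nevertheless sound. It yields a direction aligned with the fine gradient mapping, and the shifted proximal step turns that alignment into a decrease of the objective. Each correction then makes quantified progress without a line search or an accompanying fine step.

The analysis uses only coherence and convexity. Explaining the speed-ups reported in [13] would require an assumption on how well the coarse model approximates the fine one. We have not tested the shifted step numerically.

## References

1. S. Aleotti, C. Binda, M. Donatelli, and R. Krause. Multilevel preconditioning strategies for convex optimization methods in image deblurring. arXiv:2607.10864, 2026.
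2. A. Ang, H. De Sterck, and S. Vavasis. MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization. SIAM Journal on Optimization, 34(3):2788–2820, 2024.
3. H.H. Bauschke and P.L. Combettes. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, second edition, 2017.
4. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences, 2(1):183–202, 2009.
5. W.L. Briggs, V.E. Henson, and S.F. McCormick. A Multigrid Tutorial. SIAM, second edition, 2000.
6. D. Drusvyatskiy and A.S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. arXiv:1602.06661, 2016.
7. F. Guerra and T. Valkonen. Multigrid methods for total variation. arXiv:2502.18659, 2025.
8. V. Hovhannisyan, P. Parpas, and S. Zafeiriou. MAGMA: Multi-level accelerated gradient mirror descent algorithm for large-scale convex composite minimization. arXiv:1509.05715, 2015.
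9. G. Lauga, E. Riccietti, N. Pustelnik, and P. Gonçalves. IML FISTA: A multilevel framework for inexact and inertial forward-backward. Application to image restoration. SIAM Journal on Imaging Sciences, 17(3), 2024.
10. S.G. Nash. A multigrid approach to discretized optimization problems. Optimization Methods and Software, 14(1-2):99–116, 2000.
11. Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
12. P. Parpas. A multilevel proximal gradient algorithm for a class of composite optimization problems. SIAM Journal on Scientific Computing, 39(5):S681–S701, 2017.
13. P. Parpas, D.V.N. Luong, D. Rueckert, and B. Rustem. A multilevel proximal algorithm for large scale composite convex optimization. Preprint, March 23, 2014.
14. P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. In IEEE Conference on Decision and Control, 2013.
15. R.T. Rockafellar. Convex Analysis. Princeton University Press, 1970.
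16. M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In Advances in Neural Information Processing Systems 24, 2011.
17. F. Vanmaele, Y. Elshiaty, and S. Petra. Multilevel optimization: Geometric coarse models and convergence analysis. arXiv:2505.11104, 2025.
18. Z. Wen and D. Goldfarb. A line search multigrid method for large-scale nonlinear optimization. SIAM Journal on Optimization, 20(3):1478–1503, 2009.
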